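# A Short Proof of Global Stability for Leader-Follower Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maffettone, Boldini, Porfiri and di Bernardo proved that their feed-forward and reference-governor controllers drive diffusive followers on a periodic domain to a feasible positive target density $\bar\rho^F$ in $\mathcal L^2$, provided that $\|\nabla^2\log\bar\rho^F\|_\infty<2$. We derive this theorem, for both controllers and in every dimension, from one linear differential inequality, which also gives an explicit exponential bound. A separate, longer argument shows that exponential convergence persists when $\log\bar\rho^F$ is only Lipschitz. As in the original work, the results concern closed-loop solutions that exist for all time.

## I. Introduction

In shepherding, traffic regulation and swarm robotics, a large population often has to be steered through a few agents that accept commands. Maffettone, Boldini, Porfiri and di Bernardo [1] study this problem at the level of densities. In their model, controlled leaders generate a velocity field that transports diffusive followers. Their main result is the global convergence of the followers to any feasible target $\bar\rho^F$ with $\|\nabla^2\log\bar\rho^F\|_\infty<2$. They prove it for a feed-forward scheme, for a reference-governor scheme, and in higher dimensions [1, Theorems 3, 4 and 5].

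The source of difficulty is the transient during which the leaders have not yet reached their reference. We keep this transient inside the followers' flux, where diffusion absorbs it. The three theorems then follow from one short computation.

### A. Related work and main contributions

The proof in [1] expands the transient and estimates four terms in the derivative of the squared error $\eta$. The resulting differential inequality contains both $\eta$ and $\sqrt\eta$, with time-dependent coefficients. It is treated by a comparison principle and a separate analysis of the associated nonlinear equation [1, Lemmas 3 and 4]. The recent overview [2] refers to this proof, and we know of no later simplification.

We retain two ideas from [1]: the $\mathcal L^2$ energy method with the Poincaré-Wirtinger inequality, and the integration by parts that produces $\nabla^2\log\bar\rho^F$. Treating a velocity error as a disturbance is familiar from the input-to-state stability analysis of swarms [3]. Exponential weights in Lyapunov functionals are also standard.

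Exponential decay of zero-mean solutions of periodic Fokker-Planck equations with bounded drift is known in mean-field game theory [4]. Section VII applies this principle to the closed loop of [1] and proves the estimate it needs. That section uses duality and oscillation decay, as in Porretta [5], together with a Doeblin-type contraction. Its comparison with the heat equation is an analytic form of the usual argument by Girsanov's formula and the Cauchy-Schwarz inequality; see, for example, [6, Proposition 2.3].

The contributions are the following.

(*i*) We prove Theorems 3–5 of [1] at once, with an explicit exponential bound (Theorem 2). The proof needs no auxiliary nonlinear equation, no comparison principle, and no derivative of the leaders' transient.

(*ii*) By an independent argument, we prove exponential convergence for every feasible target whose logarithm is Lipschitz (Theorem 3).

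For completeness, we also verify the one-dimensional feasibility criterion of [1] (Theorem 1). The proof of Theorem 2 uses neither of the other two theorems.

## II. Mathematical preliminaries

Let $\Omega=[-\pi,\pi]^d$, $d\ge1$, with opposite faces identified. Integrals without bounds are over $\Omega$, $\|\cdot\|_p$ is the $\mathcal L^p(\Omega)$ norm, $*$ is periodic convolution, and $\nabla^2$ is the Laplacian. The subscripts $t$, $s$ and $x$ denote derivatives.

**Lemma 1 (Poincaré-Wirtinger inequality).** *If $e\in H^1(\Omega)$ has zero mean, then $\|e\|_2\le\|\nabla e\|_2$.*

*Proof.* Every nonzero frequency $\mathbf j\in\mathbb Z^d$ has $|\mathbf j|\ge1$, so the claim follows from Parseval's identity. ∎

**Definition 1 (Solutions).** Let $\mathbf J$ be square integrable on $\Omega\times(0,T)$ for every $T$. A solution of $e_t=\nabla\cdot\mathbf J$ is a distributional solution that belongs to $\mathcal C([0,T];\mathcal L^2)\cap\mathcal L^2(0,T;H^1)$ for every $T$.

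For such a solution, $\int e$ is constant, $\|e\|_2^2$ is locally absolutely continuous, and

$$
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|_2^2=-\int\mathbf J\cdot\nabla e \tag{1}
$$

for almost every $t$ [7, Section 5.9]. For the $H^2$ solutions considered in [1], this is an integration by parts.

## III. Model

In the model of [1], the leaders' density $\rho^L$ and the followers' density $\rho^F$ satisfy

$$
\rho^L_t+\nabla\cdot(\rho^L\mathbf u)=0,\qquad
\rho^F_t+\nabla\cdot\big(\rho^F\,(\mathbf f*\rho^L)\big)=D\nabla^2\rho^F. \tag{2}
$$

Here $\mathbf u$ is the control and $\mathbf f$ is a bounded, odd, periodic kernel. We take $D>0$, as the stability proofs of [1] also require. The masses $M^L,M^F>0$ are conserved and add up to one.

## IV. Problem statement

Given a positive target $\bar\rho^F$ of mass $M^F$, the aim is to make the zero-mean error

$$
e=\bar\rho^F-\rho^F
$$

tend to zero in $\mathcal L^2(\Omega)$. We write

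$$
\bar{\mathbf v}=D\nabla\log\bar\rho^F,\qquad g=\nabla^2\log\bar\rho^F, \tag{3}
$$

so that $\bar\rho^F\bar{\mathbf v}=D\nabla\bar\rho^F$ and $\nabla\cdot\bar{\mathbf v}=Dg$. In [1], $g$ is called $g_1$ when $d=1$ and $G_1$ otherwise.

We assume throughout that $\log\bar\rho^F$ is Lipschitz, that is, that $\bar{\mathbf v}$ is bounded. This is automatic when $g$ is bounded, because the gradient of the periodic Green's function is integrable.

## V. Feasibility analysis

**Definition 2 (Feasibility).** The target is feasible if $\mathbf f*\bar\rho^L=\bar{\mathbf v}$ for some $\bar\rho^L\ge0$ of mass $M^L$.

This is the condition used in [1] for $d>1$. For $d=1$, the definition in [1] asks that $\bar\rho^F$ be a steady state for the velocity $v=f*\bar\rho^L$. The two conditions are equivalent. Indeed, stationarity means that $v=\bar v+A/\bar\rho^F$ for a constant $A$, and $A=0$ because $v$ and $\bar v$ both have zero mean.

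**Theorem 1 (Feasibility [1]).** *Let $d=1$ and $\bar\rho^F\in H^2(\Omega)$. Let $f$ be the periodization of $\operatorname{sgn}(x)\exp(-|x|/L)$, with $L>0$. Denote by $\ell$ the function $\log\bar\rho^F$ minus its mean, and put $h=\pi D(L^{-2}\ell-\ell_{xx})$. The target is feasible if and only if $M^L\ge\operatorname{ess\,sup}h$.*

*Proof.* Convolution with $f$ multiplies the Fourier mode $j$ by

$$
\int_{\mathbb R}\operatorname{sgn}(x)\exp(-|x|/L-\mathrm ijx)\,\mathrm dx=\frac{-2\mathrm ij}{j^2+L^{-2}}.
$$

It therefore annihilates exactly the constants, and $f*h=-2\pi D\ell_x=-2\pi\bar v$. Since $\int h=0$, the only solution of $f*\bar\rho^L=\bar v$ with mass $M^L$ is $(M^L-h)/(2\pi)$. This function is nonnegative precisely under the stated condition. ∎

## VI. Feed-forward and reference-governor control

### A. Control design and error dynamics

We recall the controllers of [1] for a feasible target. A governor selects a gain $\alpha(t)\in[0,1]$ and supplies, by deconvolution, a leaders' reference $\hat\rho^L$ with

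$$
\mathbf f*\hat\rho^L=\bar{\mathbf v}+\alpha(t)\frac{e}{\rho^F}\,\bar{\mathbf v}. \tag{4}
$$

The feed-forward scheme is the case $\alpha=0$, $\hat\rho^L=\bar\rho^L$. In both schemes, $\mathbf u$ is chosen so that

$$
\nabla\cdot(\rho^L\mathbf u)=-\hat\rho^L_t-K_L(\hat\rho^L-\rho^L),\qquad K_L>0. \tag{5}
$$

By (2) and (5), $(\rho^L-\hat\rho^L)_t=-K_L(\rho^L-\hat\rho^L)$. Hence the velocity error $\mathbf q=\mathbf f*(\rho^L-\hat\rho^L)$ satisfies

$$
\|\mathbf q(t)\|_\infty\le Q\exp(-K_Lt), \tag{6}
$$

where $Q=\|\mathbf q(0)\|_\infty$ is finite because $\mathbf f$ is bounded.

By (3) and (4),

$$
\rho^F(\mathbf f*\rho^L)=D\nabla\bar\rho^F-(1-\alpha)e\bar{\mathbf v}+\rho^F\mathbf q.
$$

The followers' equation thus becomes

$$
e_t=\nabla\cdot\big[D\nabla e-(1-\alpha)e\bar{\mathbf v}+\rho^F\mathbf q\big],\qquad \rho^F=\bar\rho^F-e. \tag{7}
$$

**Remark 1.** The control laws divide by $\rho^F$ and $\rho^L$. As in [1], we consider closed-loop solutions along which these laws are defined for all $t\ge0$, and we do not prove that such solutions exist. The theorems below apply to every zero-mean solution of (7), whatever the sign of $\rho^F$.

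**Remark 2.** The error equations displayed in [1] are (7) with $\mathbf q=\exp(-K_Lt)\,(\mathbf f*\rho^L(0)-\bar{\mathbf v})$. This field agrees with ours when the feedback term in (4) vanishes at $t=0$. It always satisfies a bound of the form (6), so those equations are covered as well.

### B. Followers' stability analysis

**Theorem 2 (Followers' global stability).** *Suppose that $g$ is bounded and that $g\ge-\gamma$ for some $\gamma\in[0,2)$. Put $c=D(1-\gamma/2)$. Let $e$ be a zero-mean solution of (7), with $\alpha:[0,\infty)\to[0,1]$ measurable and $\mathbf q$ satisfying (6). Then, for $0<\lambda<\min\{c,K_L\}$ and all $t\ge0$,*

$$
\|e(t)\|_2^2\le\big(\|\bar\rho^F\|_2^2+\|e(0)\|_2^2\big)\exp\left(\frac{Q^2}{2(c-\lambda)(K_L-\lambda)}-2\lambda t\right). \tag{8}
$$

*In particular, if the target is feasible and $\|g\|_\infty<2$, then $\rho^F\to\bar\rho^F$ in $\mathcal L^2(\Omega)$ along every global closed-loop solution of either scheme, in any dimension.*

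*Proof.* Apply (1) to (7). Since $\int e\,\bar{\mathbf v}\cdot\nabla e=-\frac D2\int ge^2$, we obtain

$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|_2^2
&=-D\|\nabla e\|_2^2-\frac{D(1-\alpha)}2\int ge^2-\int\rho^F\mathbf q\cdot\nabla e\\
&\le-c\|\nabla e\|_2^2+\|\rho^F\mathbf q\|_2\|\nabla e\|_2\\
&\le-\lambda\|e\|_2^2+\frac{\|\rho^F\mathbf q\|_2^2}{4(c-\lambda)}.
\end{aligned} \tag{9}
$$

The second line uses $-(1-\alpha)g\le\gamma$, Lemma 1 and the Cauchy-Schwarz inequality. The third uses $XY\le(c-\lambda)X^2+Y^2/(4(c-\lambda))$ and Lemma 1.

Now set

$$
V(t)=\|\bar\rho^F\|_2^2+\exp(2\lambda t)\|e(t)\|_2^2>0.
$$

As $\|\rho^F\|_2^2=\|\bar\rho^F-e\|_2^2\le2V$, inequalities (9) and (6) give

$$
\frac{V_t}{V}\le\frac{Q^2}{c-\lambda}\exp\big(-2(K_L-\lambda)t\big).
$$

Integrating in time yields

$$
\log V(t)\le\log V(0)+\frac{Q^2}{2(c-\lambda)(K_L-\lambda)},
$$

which implies (8). For the last assertion, take $\gamma=\|g\|_\infty$. ∎

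**Remark 3.** The last assertion contains Theorem 3 of [1] ($d=1$, $\alpha=0$), Theorem 4 ($d=1$, arbitrary $\alpha$) and Theorem 5 ($d=2,3$). If $\rho^L(0)$ and $\hat\rho^L(0)$ are nonnegative with mass $M^L$, then $Q\le2M^L\|\mathbf f\|_\infty$. In that case (8) is uniform over the leaders' initial densities.

## VII. Extension to targets with Lipschitz logarithm

The condition on $g$ is used in (9) to control the drift by the dissipation. It is not needed for convergence. To show this, we use two standard facts about linear parabolic equations. Write $\mathcal H=\partial_s-D\nabla^2$.

(a) *Solvability and maximum principle* [8, Chapters III–IV]. Let $\mathbf b$ be bounded and measurable, and let $\phi_0$ be smooth and periodic. The problem $\mathcal H\phi=\mathbf b\cdot\nabla\phi$, $\phi(0)=\phi_0$, has a continuous periodic solution. Its time derivative and its first two space derivatives lie in $\mathcal L^p$ on bounded time intervals, for every $p<\infty$. Its minimum over $\Omega$ is nondecreasing and its maximum is nonincreasing.

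(b) *Comparison with the heat flow.* The periodic heat kernel $k$ of $\mathcal H$ at time one satisfies $\int k=1$ and $0<k_0\le k\le k_1$ for some constants $k_0,k_1$. If $z$ has the regularity in (a) and $\mathcal Hz\le az$ for a real constant $a$, then Duhamel's formula gives $z(s+1)\le\exp(a)\,k*z(s)$. The same holds with both inequalities reversed.

**Theorem 3 (Stability without a condition on $g$).** *Suppose that $\log\bar\rho^F$ is Lipschitz. Let $e$ be a zero-mean solution of (7), with $\alpha:[0,\infty)\to[0,1]$ measurable and $\mathbf q$ satisfying (6). There are $C,\lambda>0$, depending only on $d$, $D$, $K_L$, $Q$ and $\bar\rho^F$, such that*

$$
\|e(t)\|_2\le C\big(\|e(0)\|_2+Q\big)\exp(-\lambda t),\qquad t\ge0.
$$

*Proof.* Throughout, $C$ denotes constants with the stated dependence. Put $\mathbf b=(1-\alpha)\bar{\mathbf v}+\mathbf q$ and $B=\|\bar{\mathbf v}\|_\infty+Q$. Then $|\mathbf b|\le B$, and (7) reads

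$$
e_t=\nabla\cdot(D\nabla e-e\mathbf b+\bar\rho^F\mathbf q).
$$

Fix $T>0$ and a smooth $\phi_0$ with $\|\phi_0\|_2=1$. Extend $\mathbf b$ by zero to negative times, and let $\phi$ solve $\mathcal H\phi=\mathbf b(T-s)\cdot\nabla\phi$, $\phi(0)=\phi_0$. When $\int e(t)\phi(T-t)$ is differentiated in $t$, the terms in $D$ and in $\mathbf b$ cancel. Hence

$$
\int e(T)\phi_0=\int e(0)\phi(T)-\int_0^T\!\!\int\bar\rho^F\mathbf q(T-s)\cdot\nabla\phi(s)\,\mathrm d\mathbf x\,\mathrm ds. \tag{10}
$$

We show that $\phi$ approaches a constant exponentially fast. Let $a=B^2/D$, and let $\psi$ be $\pm\phi$ plus a constant, so that $|\mathcal H\psi|\le B|\nabla\psi|$. Completing squares gives

$$
\mathcal H(\psi^2)\le2B|\psi||\nabla\psi|-2D|\nabla\psi|^2\le a\psi^2-D|\nabla\psi|^2. \tag{11}
$$

Similarly, when $\psi>0$, the function $z=\sqrt\psi$ satisfies

$$
\mathcal Hz\ge-B|\nabla z|+D\frac{|\nabla z|^2}{z}\ge-az. \tag{12}
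$$

For integers $n\ge1$, let $m_n^-$ and $m_n^+$ be the minimum and maximum of $\phi(n)$, and put $\omega_n=m_n^+-m_n^-$. By (11) and (b), $\phi(1)^2\le k_1\exp(a)$, so $\omega_1\le C$.

By (a), the functions $\phi-m_n^-+\varepsilon$ and $m_n^+-\phi+\varepsilon$ are positive for $s\ge n$ and $\varepsilon>0$. Apply (12) and (b) to each of them and let $\varepsilon\to0$. This gives

$$
\begin{aligned}
\sqrt{m_{n+1}^--m_n^-}&\ge k_0\exp(-a)\int\sqrt{\phi(n)-m_n^-},\\
\sqrt{m_n^+-m_{n+1}^+}&\ge k_0\exp(-a)\int\sqrt{m_n^+-\phi(n)}.
\end{aligned}
$$

Add these inequalities and use $\sqrt{X+Y}\le\sqrt X+\sqrt Y\le\sqrt{2(X+Y)}$. With $\theta=(2\pi)^dk_0\exp(-a)\in(0,1]$, we obtain

$$
\sqrt{2(\omega_n-\omega_{n+1})}\ge\theta\sqrt{\omega_n}.
$$

Therefore $\omega_n\le C\exp(-\mu n)$, where $\mu=-\log(1-\theta^2/2)>0$.

Set $c_0=0$ and $c_n=m_n^-$ for $n\ge1$. Take $\psi=\phi-c_n$ in (11), multiply by $\exp(-a(s-n))$, and integrate in space and time. For $n\ge0$ and $n\le\tau\le n+1$, we find

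$$
\|\phi(\tau)-c_n\|_2^2+D\int_n^\tau\|\nabla\phi\|_2^2\,\mathrm ds\le\exp(a)\|\phi(n)-c_n\|_2^2\le C\exp(-2\mu n). \tag{13}
$$

Since $\int e(0)=0$, we may subtract $c_{\lfloor T\rfloor}$ from $\phi(T)$ in (10). Split the time integral there at the integers. The Cauchy-Schwarz inequality, (6) and (13) give

$$
\left|\int e(T)\phi_0\right|\le C\|e(0)\|_2\exp(-\mu T)+CQ\sum_{n=0}^{\lfloor T\rfloor}\exp\big(-K_L(T-n)-\mu n\big).
$$

The sum is at most $(1+T)\exp(-\min\{\mu,K_L\}T)$. Taking the supremum over $\phi_0$ proves the claim with $\lambda=\frac12\min\{\mu,K_L\}$. ∎

### A. Example

Take $d=1$, the kernel of Theorem 1, and the von Mises target $\bar\rho^F\propto\exp(\kappa\cos x)$ with $\kappa\ge0$, as in [1]. Then $g=-\kappa\cos x$, and feasibility means

$$
\pi D(1+L^{-2})\kappa\le M^L.
$$

For $D=0.02$, $L=\pi$ and $M^L=0.4$, this allows $\kappa$ up to about $5.78$. The stability theorems of [1] and Theorem 2 cover $\kappa<2$, whereas Theorem 3 covers the whole feasible range.

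## VIII. Conclusions

The three follower stability theorems of [1] follow from estimate (9) and one integration in time. Two choices make the proof short. Keeping the leaders' transient in the flux avoids the square-root term, and adding $\|\bar\rho^F\|_2^2$ to the weighted error makes the differential inequality homogeneous.

With a longer proof, the condition on $\nabla^2\log\bar\rho^F$ can be replaced by Lipschitz continuity of $\log\bar\rho^F$. We have not addressed whether the densities stay positive, as the control laws require, or convergence for finite populations.

## References

[1] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multiagent systems," *IEEE Trans. Autom. Control*, pp. 6783–6798, 2025, doi:10.1109/TAC.2025.3565927; arXiv:2406.01804.

[2] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160, 2026.

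[3] T. Zheng, Q. Han, and H. Lin, "Transporting robotic swarms via mean-field feedback control," arXiv:2006.11462, 2020.

[4] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta, "Long time average of mean field games with a nonlocal coupling," *SIAM J. Control Optim.*, vol. 51, no. 5, pp. 3558–3591, 2013.

[5] A. Porretta, "Decay rates of convergence for Fokker-Planck equations with confining drift," arXiv:2210.11090, 2022.

[6] L. Chizat, M. Colombo, and X. Fernández-Real, "Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions," arXiv:2507.12385, 2025.

[7] L. C. Evans, *Partial Differential Equations*, 2nd ed. American Mathematical Society, 2010.

[8] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.
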